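# A Short Proof of the Asymptotic Optimality of Mallows-Type Model Averaging for the Varying-Coefficient Partially Linear Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhu, Wan, Zhang, and Zou (2019) gave two asymptotic optimality theorems for Mallows-type averaging of varying-coefficient partially linear models, one with known and one with estimated error variances. This article gives a short proof of both. It rests on an identity for local leverages and one moment bound, and it removes a factor equal to the number of candidate models from the main condition. Two assumptions absent from the printed statements are made explicit, and counterexamples show that neither can be deleted. First, the known-variance theorem uses bounded moments of the standardized errors, which variances bounded away from zero ensure. Second, in both theorems either the kernel is bounded away from zero near the origin, or the design is iid, locally nondegenerate, and subject to a growth restriction. For kernels of the first kind, no condition on the covariate distribution is needed beyond a bounded effect modifier.

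**KEYWORDS:** Asymptotic optimality; Heteroscedasticity; Leverage; Mallows criterion; Model averaging; Varying-coefficient partially linear model

## 1. Introduction

In the varying-coefficient partially linear model (VCPLM), some regression coefficients are constant and the others are smooth functions of an effect modifier. The model is commonly fitted by profile least squares (Fan and Huang 2005). Its user must decide which covariates to include and which coefficients may vary. Model averaging replaces this decision by a weighted combination of fits.

Hansen (2007) chose the weights for linear regressions by a Mallows criterion. Wan, Zhang, and Zou (2010) extended his optimality theorem to nonnested models and continuous weights, and Liu and Okui (2013) treated heteroscedastic errors. Zhu, Wan, Zhang, and Zou (2019), hereafter ZWZZ, developed the theory for the VCPLM. Their proof, as outlined in their Appendix, has three stages. It expands the local Gram matrices and their inverses in order to bound the smoother matrices. It then proves four uniform convergence statements over the weight simplex. For estimated variances, it bounds five further remainder terms.

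Later work has not, to our knowledge, shortened this route. Zhuang, Lv, and Li (2026) retained the same type of design and risk conditions in a spatial model. The oracle inequalities of Bellec (2018) and Peng (2026) cover general affine estimators, but they assume iid sub-Gaussian errors and take a bound on the operator norms as given. Peng (2025) removed the factor $M$, the number of candidates, from the fourth-moment condition of Wan, Zhang, and Zou (2010). That result concerns projections and expected loss, whereas ZWZZ's theorems concern kernel smoothers and realized loss.

The purpose of this article is to replace each of the three stages by a shorter argument.

1. For the usual kernels, the smoother bounds hold for every design, because least-square leverages sum to the rank. No expansion is needed.
2. The loss need not be approximated uniformly by the risk. A linear lower bound taken at the risk-minimizing weights suffices, and one moment inequality applied to $2M$ inner products controls everything.
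3. Under ZWZZ's conditions for estimated variances, both penalty terms are negligible. The accuracy of the variance estimator plays no role.

The printed theorems need two additional assumptions, Conditions (V) and (K) of Section 4, which concern the error variances and the kernel or design. Without them the statements are false. With them, we obtain ZWZZ's conclusions for every moment order and with diverging dimensions, and we dispense with several of their conditions.

Several ingredients are borrowed. The use of Whittle's (1960) inequality follows Li (1987) and Wan, Zhang, and Zou (2010). Reduction to the vertices of the simplex and first-order optimality conditions are standard in aggregation; see Bellec (2018) and, for the risk-minimizing weights, Cui and Yang (2026). Discarding a penalty of smaller order than the optimal risk is also a familiar device. Covering a kernel window by small cells goes back to Devroye and Wagner (1980) and Spiegelman and Sacks (1980), who treated local averages. We have not seen the leverage form of that argument, or the linear lower bound, used for the present problem.

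Sections 2 and 3 describe the estimator, and Section 4 states the theorems. Section 5 gives the counterexamples and Section 6 concludes. The Appendix contains complete proofs.

## 2. Model Set-Up and Estimation

The observations satisfy

$$
y_i=\mu_i+\epsilon_i,\qquad \mu_i=x_i^\top\beta+z_i^\top\alpha(t_i),\qquad i=1,\dots,n,
$$

or $Y=\mu+\epsilon$ in vector form. The vectors $x_i$ and $z_i$ may have any dimension, and the $t_i$ lie in a fixed bounded set $\Delta\subset\mathbb R$. Write $E_0$ for expectation given the design, that is, given all the covariates. Conditionally on the design, the errors are independent with mean zero and covariance matrix $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

There are $M$ candidate models. The $m$th has an $n\times k_m$ matrix $X_{(m)}$ of covariates with constant coefficients, covariates $z_{(m)i}\in\mathbb R^{r_m}$ with varying coefficients, and a bandwidth $h_m$. The nonrandom quantities $M$, $k_m$, $r_m\ge1$, and $h_m$ may depend on $n$, and the bandwidths are uniformly bounded. The kernel $K$ is fixed, bounded, nonnegative, and compactly supported.

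Let $D_{(m)t}$ have $j$th row $\big(z_{(m)j}^\top,\ h_m^{-1}(t_j-t)z_{(m)j}^\top\big)$, and let $W_{(m)t}$ be diagonal with entries $K\{(t_j-t)/h_m\}$. The local linear smoother $A_{(m)}$ has $i$th row

$$
(z_{(m)i}^\top,0^\top)\{D_{(m)t_i}^\top W_{(m)t_i}D_{(m)t_i}\}^{-1}D_{(m)t_i}^\top W_{(m)t_i}. \tag{1}
$$

The profile least-square fit is $\hat\mu_{(m)}=P_{(m)}Y$, where

$$
P_{(m)}=A_{(m)}+\hat P_{(m)}(I_n-A_{(m)}) \tag{2}
$$

and $\hat P_{(m)}$ is the orthogonal projection onto the columns of $(I_n-A_{(m)})X_{(m)}$. As the definition requires, the inverses in (1) are assumed to exist with probability tending to one. We work on that event.

## 3. Model Averaging and the Weight Choice Criterion

For $w$ in the simplex $\mathcal H_n=\{w\in[0,1]^M:\sum_m w_m=1\}$, put $P(w)=\sum_m w_mP_{(m)}$ and $\hat\mu(w)=P(w)Y$. The loss is $L_n(w)=\|\hat\mu(w)-\mu\|^2$, and the risk is

$$
R_n(w)=E_0L_n(w)=\|\{P(w)-I_n\}\mu\|^2+\|P(w)\Omega^{1/2}\|_F^2. \tag{3}
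$$

When $\Omega$ is known, ZWZZ's weight vector $\hat w$ minimizes

$$
C_n(w)=\|Y-\hat\mu(w)\|^2+2\operatorname{tr}\{P(w)\Omega\}
$$

over $\mathcal H_n$. Otherwise $\Omega$ is replaced by $\hat\Omega$, the diagonal matrix of squared residuals from the largest candidate $M^*$. The resulting criterion is $\hat C_n(w)$, and its minimizer is $\tilde w$.

## 4. Asymptotic Optimality of the Model Average Estimator

Let $R_m$ be the risk of the $m$th candidate, and set

$$
\xi_n=\inf_{w\in\mathcal H_n}R_n(w),\qquad \tilde r=\max_m r_m,\qquad \tilde k=\max_m k_m,\qquad h=\min_m h_m.
$$

Limits are taken as $n\to\infty$. For known $\Omega$, ZWZZ assume the following conditions, whose numbering we keep.

**Condition (C.1).** There are a fixed integer $G\ge1$ and a constant $\kappa$ with $\max_iE_0\epsilon_i^{4G}\le\kappa$ a.s.

**Condition (C.2).** $M\xi_n^{-2G}\tilde r^G\sum_mR_m^G=o_p(1)$.

**Condition (C.3).** On its support $\Delta$, the density $f$ of $t_i$ is twice differentiable and bounded away from zero, and the components of $\alpha$ have two continuous derivatives.

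**Condition (C.4).** $\max_{m,i}\|z_{(m)i}\|^2=O_p(\tilde r)$, and the moments $E(z_{ik}^2z_{il}^2)$ are uniformly bounded. The matrix $C_z=E(z_iz_i^\top)$ is nonsingular, and the eigenvalues of $E(z_{(m)i}z_{(m)i}^\top)$ are uniformly bounded away from zero and infinity.

**Condition (C.5).** $K$ is a symmetric density and $\max_mh_m=O(n^{-1/5})$.

We weaken Condition (C.2) and add two conditions.

**Condition (C.2′).** $\xi_n^{-2G}\tilde r^G\sum_mR_m^G=o_p(1)$.

**Condition (V).** For some constant $\kappa'$, $E_0\epsilon_i^{4G}\le\kappa'\sigma_i^{4G}$ a.s. for all $i$.

**Condition (K).** At least one of the following holds.

(a) There are $a_0,K_0>0$ with $K\ge K_0$ on $[-a_0,a_0]$.

(b) Conditions (C.3)–(C.5) hold, $\Delta$ is a compact interval, and the pairs $(z_i,t_i)$ are iid. For some $c_0>0$ and all $m$, $E(z_{(m)i}z_{(m)i}^\top\mid t_i)\succeq c_0I$ a.s. Moreover, $\tilde r^2\log(nM)=o(nh^2)$.

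**Remark 1.** Under (C.1), Condition (V) holds whenever the variances are bounded away from zero. It also holds for Gaussian errors. Condition (K)(a) holds for every kernel that is continuous and positive at zero, including the Epanechnikov kernel used by ZWZZ.

Alternative (b) serves only to accommodate the remaining kernels allowed by (C.5). Its nondegeneracy requirement is implicit in ZWZZ's Lemma A.1. The local Gram matrices there have a limit involving $C_z$ at every $t$, which presupposes $E(z_iz_i^\top\mid t_i)=C_z$.

**Theorem 1.** *Under Conditions (C.1), (C.2′), (V), and (K),*

$$
\frac{L_n(\hat w)}{\inf_{w\in\mathcal H_n}L_n(w)}\xrightarrow{P}1.
$$

For estimated $\Omega$, ZWZZ impose four more conditions. Let $\rho_{ii}^{(m)}$ be the $i$th diagonal entry of $P_{(m)}$.

**Condition (C.6).** For some constant $c$, $\max_i|\rho_{ii}^{(m)}|\le cn^{-1}|\operatorname{tr}P_{(m)}|$ for every $m$.

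**Condition (C.7).** $\|\mu\|^2=O(n)$ a.s.

**Condition (C.8).** $\tilde r^2\tilde k^2=O(n)$ and $\tilde r^3=O(nh^2)$.

**Condition (C.9).** $\tilde r^{3/2}\tilde k+\tilde r^2/h=o_p(\xi_n)$.

**Theorem 2.** *Under Conditions (C.1), (C.2′), (K), (C.6), (C.7), and (C.9),*

$$
\frac{L_n(\tilde w)}{\inf_{w\in\mathcal H_n}L_n(w)}\xrightarrow{P}1.
$$

Theorem 2 uses neither (V) nor (C.8). Under (K)(a), neither theorem uses (C.3)–(C.5).

**Remark 2.** The growth restriction in (K)(b) is an additional assumption in Theorem 1. In Theorem 2, it follows from ZWZZ's own conditions when $h\asymp n^{-1/5}$, the order of their bandwidth rule. This is verified in Section A.4.

## 5. Two Counterexamples

This section shows that (V) and (K) cannot be deleted. It is not used in the proofs. Both examples are triangular arrays in which the $x_i$ depend on the rest of the design, which Conditions (C.1)–(C.9) do not exclude.

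### 5.1. Common Design

Let the $t_i$ be iid uniform on $[0,1]$, and let the $\eta_i$ be iid Bernoulli$(1/2)$, independent of the $t_i$. Take $\alpha=0$ and $M=2$. Both candidates use the bandwidth $h=n^{-1/5}$ and the scalar covariate $z_i=\eta_ig(t_i)$, where $0<g\le1$ and $g=1$ on $(1/2,1]$. Conditions (C.3)–(C.5) then hold for the kernels below, and every choice made below is possible with probability tending to one.

The two candidates share a smoother $A$, whose rows and columns indexed by $\mathcal N=\{i:\eta_i=0\}$ vanish. We take $\mu$ and the columns of $X_{(m)}$ to be supported on $\mathcal N$. Then $P_{(m)}$ is $A$ plus the orthogonal projection onto the columns of $X_{(m)}$. Write $s$ for the weight of candidate 2.

### 5.2. Failure Without Condition (V)

Take $g=1$ and the Epanechnikov kernel. Let the errors be iid, equal to each of $\pm n^{1/(4G)}$ with probability $1/(2n)$ and zero otherwise. Conditions (C.1) and (K)(a) hold.

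Choose $J\subset\mathcal N$ of size $\lfloor n/4\rfloor$ and two further indices $i_0,i_1\in\mathcal N$. Candidate 1 contains the indicator of observation $i_0$. Candidate 2 also contains the indicator of each observation in $J$. Put $v=|J|\sigma_1^2\sim n^{1/(2G)}/4$. Let $\mu$ be supported on $J\cup\{i_1\}$, with $\sum_{i\in J}\mu_i^2=\mu_{i_1}^2=v$. Then

$$
R_n(s)=v\{1+(1-s)^2+s^2\}+\tau,
$$

where $\tau\ge0$ does not depend on $s$. Thus $\xi_n\to\infty$ and $R_m\le2\xi_n$, so (C.2) holds.

With probability tending to $e^{-1}$, all errors vanish. In that case $L_n(s)=v\{1+(1-s)^2\}$ and $C_n(s)=vs^2+\text{constant}$. The criterion selects $s=0$, and the loss ratio equals 2.

### 5.3. Failure Without Condition (K)

Take $K(u)=1\{1/2\le|u|\le1\}$. Let $g=n^{-2}$ on $(h/4,1/2]$ and $g=1$ elsewhere. Choose $i$ with $t_i\le h/4$ and $\eta_i=1$. By (1), $\sum_jA_{ij}z_j=z_i=1$, while $0\le z_j\le n^{-2}$ whenever $A_{ij}\ne0$. Hence $|A_{ij}|\ge n$ for some $j\notin\mathcal N$.

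Let $\epsilon_j$ be uniform on $\{-1,0,1\}$, let the errors on $\mathcal N$ be standard normal, and let the other errors be zero. Conditions (C.1) and (V) hold.

Let $x^{(1)},x^{(2)},x^{(3)}$ be the indicators, scaled to unit length, of three disjoint subsets of $\mathcal N$ of size $\lfloor n/8\rfloor$. Take $X_{(1)}=x^{(1)}$, $X_{(2)}=(x^{(1)},x^{(2)})$, and $\mu=x^{(3)}$. Then $R_n(s)=2+s^2+\tau$ with $\tau\ge2n^2/3$, and $A$ has zero diagonal. Conditions (C.2) and (C.6)–(C.9) follow.

The variables $\zeta_l=\epsilon^\top x^{(l)}$ are independent standard normal. When $\epsilon_j=0$,

$$
L_n(s)=1+\zeta_1^2+s^2\zeta_2^2,
$$

and each criterion equals $(1-s)^2\zeta_2^2+2s\nu$ plus a constant. Here $\nu=1$ for $C_n$. For $\hat C_n$, $\nu$ is the sample variance of the errors on the second subset, so $\nu\to1$ in probability.

The event $\{\epsilon_j=0,\ |\zeta_1|\le1,\ |\zeta_2|\ge2,\ \nu\le2\}$ has a positive limiting probability. On it, the selected weight is $1-\nu/\zeta_2^2\ge1/2$, and the loss ratio is at least $3/2$. The conclusions of both theorems fail.

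## 6. Concluding Remarks

Under the conditions of Section 4, the optimality theorems for the VCPLM reduce to a bound on local leverages and a moment bound for $2M$ inner products. The second step, Lemma A.2, applies to arbitrary linear estimators.

We do not claim that (V) and (K) are the weakest possible repairs of the printed statements. In particular, our results do not cover kernels violating (K)(a) when $\tilde r^2\log(nM)$ is not $o(nh^2)$.

## Appendix: Proofs of Results

Throughout, $C$ is a constant that does not depend on $n$, $m$, or the realized design. Under (K)(a), the only external result used is the following.

**Whittle's inequality** (Whittle 1960, Theorem 2). *Let $p\ge2$, let $\epsilon_1,\dots,\epsilon_n$ be independent with mean zero, and let $\Gamma$ be diagonal with entries $(E|\epsilon_i|^{2p})^{1/(2p)}<\infty$. For every vector $a$ and matrix $B$,*

$$
E|a^\top\epsilon|^p\le C_p\|\Gamma a\|^p,\qquad
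E|\epsilon^\top B\epsilon-E\epsilon^\top B\epsilon|^p\le C_p\|\Gamma B\Gamma\|_F^p,
$$

*where $C_p$ depends only on $p$.*

We apply it conditionally on the design with $p=2G$. Condition (C.1) gives $\|\Gamma\|\le C$.

### A.1 Preliminary Results

**Lemma A.1.** *Under Condition (K), uniformly in $m$,*

$$
\|P_{(m)}\|=O_p(\tilde r^{1/2}),\qquad
\|P_{(m)}\|_F^2=O_p(\tilde r\tilde k+\tilde r/h),\qquad
|\operatorname{tr}P_{(m)}|=O_p(\tilde r^{1/2}\tilde k+\tilde r/h).
$$

*Under (K)(a), these bounds are deterministic.*

*Proof.* Fix $m$ and drop the subscript $(m)$. Put

$$
K_{ij}=K\Big(\frac{t_j-t_i}{h_m}\Big),\qquad
d_j=\begin{pmatrix}z_j\\ t_jz_j\end{pmatrix},\qquad
H_i=\sum_jK_{ij}d_jd_j^\top,\qquad
q_{ij}=d_i^\top H_i^{-1}d_j.
$$

The rows of $D_{t_i}$ are the images of the $d_j$ under one invertible linear map, and the $i$th row is $(z_i^\top,0^\top)$. This map cancels in (1). Therefore

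$$
A_{ij}=K_{ij}q_{ij},\qquad
\sum_jK_{ij}q_{ij}^2=d_i^\top H_i^{-1}H_iH_i^{-1}d_i=q_{ii}. \tag{A.1}
$$

Partition the line into intervals, called cells, of length $a_0h_m$, taking $a_0=1$ in case (b). We claim that

$$
\Lambda:=\max_m\ \max_{\text{cells }S}\ \sum_{t_i\in S}q_{ii}=O_p(\tilde r). \tag{A.2}
$$

Case (b) is treated in Section A.4. In case (a), fix a cell $S$. Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $d_j^\top$, $t_j\in S$. For $t_i\in S$, the vector $q=(q_{ij})_{t_j\in S}$ lies in this space, and $K_{ij}\ge K_0$ for all $t_j\in S$. The Cauchy–Schwarz inequality and (A.1) give

$$
q_{ii}^2=(\Pi q)_i^2\le\Pi_{ii}\|q\|^2\le\Pi_{ii}\,q_{ii}/K_0.
$$

Hence $\sum_{t_i\in S}q_{ii}\le\operatorname{tr}(\Pi)/K_0\le2\tilde r/K_0$, which proves (A.2).

For each $j$, the points $t_i$ with $K_{ij}>0$ lie in at most $C$ cells, so $\sum_iK_{ij}q_{ii}\le C\Lambda$. By Cauchy–Schwarz and (A.1), every $y\in\mathbb R^n$ satisfies

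$$
\|Ay\|^2\le\sum_iq_{ii}\sum_jK_{ij}y_j^2\le C\Lambda\|y\|^2.
$$

Since $\Delta$ meets at most $C/h$ cells, (A.1) also gives

$$
\|A\|_F^2+|\operatorname{tr}A|\le C\sum_iq_{ii}\le C\Lambda/h.
$$

By (2), $P-A$ has rank at most $\tilde k$ and norm at most $1+\|A\|$. Thus $\|P-A\|_F^2\le\tilde k(1+\|A\|)^2$ and $|\operatorname{tr}(P-A)|\le\tilde k(1+\|A\|)$. The three bounds follow. ∎

**Lemma A.2.** *Assume (C.1), (C.2′), and*

$$
\max_m\|P_{(m)}\|=O_p(\tilde r^{1/2}),\qquad
\max_m\|P_{(m)}\Gamma\|_F^2/R_m=O_p(1). \tag{A.3}
$$

*Let $\theta_1,\dots,\theta_M$ be random variables with $\theta:=\max_m|\theta_m|=o_p(\xi_n)$. If $\check w$ minimizes $C_n(w)+2\sum_mw_m\theta_m$ over $\mathcal H_n$, then $L_n(\check w)/\inf_wL_n(w)\to1$ in probability.*

*Proof.* Put $u_m=\hat\mu_{(m)}-\mu$ and $u(w)=\sum_mw_mu_m$. Let $w^*$ be a minimizer of $R_n$, chosen as a function of the design, and put $u_*=u(w^*)$. Define

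$$
\delta=\max_{v\in\{\epsilon,\,u_*\}}\ \max_m\ |v^\top u_m-E_0v^\top u_m|.
$$

By linearity, $|v^\top u(w)-E_0v^\top u(w)|\le\delta$ for both choices of $v$ and all $w\in\mathcal H_n$.

*The excess loss.* Since $E_0\epsilon^\top u(w)=\operatorname{tr}\{P(w)\Omega\}$,

$$
C_n(w)=L_n(w)+\|\epsilon\|^2-2\{\epsilon^\top u(w)-E_0\epsilon^\top u(w)\}.
$$

Consequently,

$$
0\le L_n(\check w)-\inf_wL_n(w)\le4(\delta+\theta). \tag{A.4}
$$

*The smallest loss.* The derivative of $R_n$ at $w^*$ in the direction $w-w^*$ is $2E_0u_*^\top\{u(w)-u_*\}$, and it is nonnegative. Thus $E_0u_*^\top u(w)\ge\xi_n$, with equality at $w=w^*$. Expanding $\|u(w)-u_*\|^2\ge0$ gives, for every $w\in\mathcal H_n$,

$$
L_n(w)\ge2u_*^\top u(w)-u_*^\top u(w^*)\ge\xi_n-3\delta. \tag{A.5}
$$

*The moment bound.* By (A.4) and (A.5), it remains to show that $\delta=o_p(\xi_n)$. Write $u_m=b_m+P_{(m)}\epsilon$ and $v=b+Q\epsilon$, where $b_m=E_0u_m$, $b=E_0v$, and $Q$ is $I_n$ or $P(w^*)$. By (3), $\|b_m\|^2\le R_m$ and $\|b\|^2\le\xi_n\le R_m$. Both $\|Q\|$ and $\|P_{(m)}\|$ are at most $\lambda:=1+\max_l\|P_{(l)}\|$. Now

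$$
v^\top u_m=b^\top b_m+(Q^\top b_m+P_{(m)}^\top b)^\top\epsilon+\epsilon^\top Q^\top P_{(m)}\epsilon.
$$

The vector in the linear term has norm at most $2\lambda R_m^{1/2}$, and $\|\Gamma Q^\top P_{(m)}\Gamma\|_F\le C\lambda\|P_{(m)}\Gamma\|_F$. Apply Whittle's inequality and sum over the $2M$ pairs $(v,m)$. By (A.3) and (C.2′),

$$
\xi_n^{-2G}E_0\delta^{2G}\le C\xi_n^{-2G}\lambda^{2G}\sum_m\big(R_m+\|P_{(m)}\Gamma\|_F^2\big)^G=o_p(1).
$$

For every $x>0$, Markov's inequality and bounded convergence now give

$$
\Pr(\delta>x\xi_n)\le E\min\{1,(x\xi_n)^{-2G}E_0\delta^{2G}\}\to0.\qquad∎
$$

### A.2 Proof of Theorem 1

Lemma A.1 gives the first part of (A.3). Condition (V) and (3) give the second, because

$$
\|P_{(m)}\Gamma\|_F^2\le C\|P_{(m)}\Omega^{1/2}\|_F^2\le CR_m.
$$

Apply Lemma A.2 with $\theta_m=0$. ∎

### A.3 Proof of Theorem 2

Lemma A.1 again gives the first part of (A.3). Together with (C.9), it also gives $\max_m\|P_{(m)}\Gamma\|_F^2=o_p(\xi_n)$. This implies the second part, since $\xi_n\le R_m$.

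We have $\hat C_n(w)=C_n(w)+2\sum_mw_m\theta_m$ with $\theta_m=\operatorname{tr}\{P_{(m)}(\hat\Omega-\Omega)\}$. By (C.1), (C.7), and Lemma A.1,

$$
\operatorname{tr}\hat\Omega+\operatorname{tr}\Omega\le(1+\|P_{(M^*)}\|)^2\|Y\|^2+Cn=O_p(n\tilde r).
$$

Both $\hat\Omega$ and $\Omega$ are diagonal and nonnegative. Hence (C.6), Lemma A.1, and (C.9) yield

$$
\theta\le\frac cn\max_m|\operatorname{tr}P_{(m)}|\,(\operatorname{tr}\hat\Omega+\operatorname{tr}\Omega)
=O_p(\tilde r^{3/2}\tilde k+\tilde r^2/h)=o_p(\xi_n).
$$

Apply Lemma A.2. ∎

Both proofs are now complete for kernels satisfying (K)(a).

### A.4 Kernels Not Bounded Below Near the Origin

We prove (A.2) under (K)(b) by the standard blocking device behind median-of-means estimators. We use Hoeffding's (1963) inequality: a sum of $N$ independent indicators exceeds its mean by $x>0$ or more with probability at most $e^{-2x^2/N}$, and the same bound holds for the lower tail.

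Fix $m$ and $i$, and condition on $t_i$. Put

$$
s_j=\frac{t_j-t_i}{h_m},\qquad
V_j=K(s_j)\begin{pmatrix}1&s_j\\ s_j&s_j^2\end{pmatrix}\otimes z_jz_j^\top.
$$

Then $\sum_jV_j=D_{t_i}^\top W_{t_i}D_{t_i}$, so $q_{ii}\le\|z_i\|^2/\lambda_{\min}(\sum_jV_j)$. All the $V_j$ are positive semidefinite, and those with $j\ne i$ are conditionally iid.

For large $n$, at least one half of the kernel window around $t_i$ lies in $\Delta$. Since $K$ is a symmetric density, the integral of $K(s)(1,s)^\top(1,s)$ over either half-line is positive definite. The lower bounds on $f$ and $E(z_jz_j^\top\mid t_j)$, and the moment bound in (C.4), therefore give a constant $c_1>0$ with

$$
E(V_j\mid t_i)\succeq2c_1h_mI,\qquad
E(\|V_j\|_F^2\mid t_i)\le C\tilde r^2,\qquad j\ne i.
$$

From the indices $j\ne i$, form $N=\lfloor(n-1)/\ell\rfloor$ disjoint blocks of size $\ell=\lceil C_1\tilde r^2/h^2\rceil$. The growth restriction gives $N/\log(nM)\to\infty$, and $N\ell\ge n/2$ for large $n$.

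Take the constant $C_1$ large. By Chebyshev's inequality in the Frobenius norm, each block average is within $c_1h_m$ of its mean with probability at least $1/2$. Except with probability $e^{-N/8}$, at least $N/4$ blocks have this property, and then

$$
\lambda_{\min}\Big(\sum_jV_j\Big)\ge c_1nh_m/8.
$$

Also, $f$ is bounded, so the cell containing $t_i$ holds at most $Cnh_m$ observations, except with probability $e^{-2nh^2}$.

Since $nM(e^{-N/8}+e^{-2nh^2})\to0$, both bounds hold for all $(m,i)$ with probability tending to one. On that event, $\Lambda\le C\max_{m,i}\|z_{(m)i}\|^2$, which is $O_p(\tilde r)$ by (C.4). ∎

*Verification of Remark 2.* Assume (C.1), (C.2′), (C.7), (C.8), $h\asymp n^{-1/5}$, and all of (K)(b) except the growth restriction. Condition (C.8) gives $\tilde r=O(n^{1/5})$, so $\tilde r^2\log n=o(nh^2)$. Lemma A.1 therefore applies to the first candidate alone, and (3) gives $\xi_n\le R_1=O_p(n\tilde r)$. Since $R_m\ge\xi_n$, Condition (C.2′) implies $M(\tilde r/\xi_n)^G=o_p(1)$. Hence $M=o(n^G)$, and $\tilde r^2\log(nM)=o(nh^2)$. ∎
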